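# Portfolio Turnpikes on the Whole Real Line: A Critical Interest Rate and the Long-Run Effect of Convex Compensation in Incomplete Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turnpike theorems say that a long-horizon investor with positive wealth behaves like a power-utility investor. A fund manager with non-monotone risk aversion and convex compensation falls outside this theory: the utility is non-concave, and wealth is unbounded below. We prove a turnpike theorem for nondecreasing utilities on the real line with two power tails, in incomplete markets driven by mean-reverting factors. There is a critical interest rate $\kappa>0$. If $r>\kappa$, optimal portfolios converge to a Merton portfolio selected by the sign of wealth. If $r=\kappa$, they converge to the optimal portfolio of a universal non-homothetic utility. If $r<\kappa$, the classical turnpike fails: positions grow like $e^{(\kappa-r)T}$, the initial capital becomes irrelevant, and the rescaled fund takes negative values almost surely. When no combination of factors can be hedged, the universal utility is of SAHARA type exactly when the maximal Sharpe ratio is constant. Finally, for $r<\kappa$, a performance fee multiplies long-run exposure by an explicit factor, which is below one if relative risk aversion at high wealth exceeds one.

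## 1 Introduction

A hedge fund manager typically receives a share of the fund and a call option on it. Since Carpenter (2000) and Ross (2004), a central question has been how such a contract changes risk taking. Liu and Shen (2024) study this question for the SAHARA preferences of Chen, Pelsser and Vellekoop (2011), which allow arbitrarily negative wealth. They obtain an explicit portfolio for piecewise SAHARA (PSAHARA) utilities. It approaches a positive and a negative Merton ratio at the two ends of the wealth axis, and their plots suggest that it settles into a stable shape as the horizon grows.

Their market coefficients are deterministic, so one pricing kernel serves every investor. With a random and unhedgeable risk premium, a rich manager and an indebted manager use different kernels, and the explicit formula is lost. We ask what remains true at long horizons. Our contribution has four parts.

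First, we show that the rescaled value functions converge to a limit that depends on the utility only through its two tail exponents (Theorem 1). Kinks, thresholds and non-concave pieces disappear.

Second, we prove that the portfolios converge under the physical probability (Theorem 2). The result covers every asymptotically optimal family. It therefore needs neither an exact optimizer nor a concavification principle, both of which are delicate in incomplete markets (Bichuch and Sturm, 2014).

Third, we identify a critical interest rate that separates three regimes (Theorem 3), and we determine exactly when the limit is of SAHARA type (Theorem 4).

Fourth, we compute the long-run effect of the compensation contract (Theorem 5).

We now compare these results with earlier work. The turnpike theorems of Cox and Huang (1992) and Dybvig, Rogers and Back (1999) concern complete markets. Guasoni, Kardaras, Robertson and Xing (2014) and Robertson and Xing (2017) treat incomplete markets. Bian and Zheng (2015) and Yamamichi (2025) obtain rates in complete markets. In these works wealth is nonnegative, the safe asset grows, and only the upper tail of the utility determines the limit. In that setting Guasoni, Muhle-Karbe and Xing (2017) show that option incentives fade. They also give an example in which low-wealth preferences matter for welfare. On the real line, both tails determine the limit portfolio, the limit need not be isoelastic, and incentives can persist.

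For an exact SAHARA utility in the Black–Scholes model, the critical rate is already visible in the formula of Chen et al. (2011). Our limit is a forward performance criterion in the sense of Musiela and Zariphopoulou (2009). When it is SAHARA, it has the asymptotically linear risk tolerance studied by Zariphopoulou and Zhou (2009). Homothetic forward criteria in factor models are constructed by Liang and Zariphopoulou (2017).

Section 2 gives the motivating example and Section 3 the model. Section 4 states the main theorems and the key estimate. Section 5 analyzes the limit, and Section 6 returns to the example. The remaining proofs are in Appendix A.

## 2 Motivating Example in Hedge Funds

A manager with utility $\hat U$ is paid
$$\Theta_T(x)=f_0x+f_1(x-K_T)^+,\qquad f_0>0,\quad f_1\ge0,\quad K_T\ge 0,\tag{1}$$
where $x$ is the terminal fund value. The composed utility $\hat U\circ\Theta_T$ is generally not concave.

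For comparison, take an investor without a contract, with SAHARA marginal utility $(x+\sqrt{\varsigma^2+x^2})^{-\alpha}$, in a market with constant price of risk $\theta$. By Chen et al. (2011), the optimal initial exposure to the market noise is
$$\pi_0=\frac{\theta}{\alpha}\sqrt{x^2+\varsigma^2e^{(|\theta|^2/\alpha^2-2r)T}}.$$
As $T\to\infty$, this tends to $\theta|x|/\alpha$, stays a hyperbola, or diverges, according to the sign of $r-|\theta|^2/(2\alpha^2)$. We will see that this trichotomy holds for general utilities in incomplete markets, and that it decides whether the contract (1) matters in the long run.

## 3 Model Setting

### 3.1 Market Model

Let $W^1$ and $W^2$ be independent multidimensional Brownian motions, with their augmented filtration. The interest rate $r\in\mathbb R$ is constant. A factor $Z\in\mathbb R^d$ and the stocks follow
$$dZ_t=b(Z_t)\,dt+a_1\,dW^1_t+a_2\,dW^2_t,\qquad Z_0=z,$$
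$$dS^i_t/S^i_t=r\,dt+\sigma_i(Z_t)\cdot\big(\theta(Z_t)\,dt+dW^1_t\big).$$
The matrix $\sigma$ with rows $\sigma_i$ is invertible. The constant matrices $a_1,a_2$ satisfy $a_1a_1^\top+a_2a_2^\top=I$. The noise $W^2$ cannot be hedged. We write $\mathcal L=\frac12\Delta+b\cdot\nabla$.

**Assumption 1.** The functions $b$ and $\theta$ are smooth, with bounded derivatives of every positive order. The function $\theta$ is bounded and not identically zero. For some $M_0,k_0>0$,
$$(b(z)-b(z'))\cdot(z-z')\le M_0|z-z'|-k_0|z-z'|^2 .$$

An example is an Ornstein–Uhlenbeck factor with $\theta(z)=\theta_0+\theta_1\tanh z$ and any correlation.

A *portfolio* $\pi$ is a progressive, pathwise locally square-integrable process. It represents $\sigma^\top$ times the discounted amounts invested. The discounted *wealth process* is
$$X_t=x+\int_0^t\pi_u\cdot\big(\theta(Z_u)\,du+dW^1_u\big).$$
The portfolio is *admissible* on $[0,T]$ if $\mathbb E[(\int_0^T|\pi_t|^2dt)^{(1+\epsilon)/2}]<\infty$ for some $\epsilon>0$.

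We write $\pi^T\Rightarrow\pi$ if $\int_0^t|\pi^T_u-\pi_u|^2du\to0$ in probability for every $t$. If the initial values also converge, the wealth processes then converge in probability, uniformly on bounded intervals.

### 3.2 Utilities with Two Power Tails

**Definition 1.** Let $\alpha,\beta,c_+,c_->0$ with $\alpha\ne1$. A nondecreasing $U:\mathbb R\to\mathbb R$ has *two power tails* if
$$U(x)\sim c_+\frac{x^{1-\alpha}}{1-\alpha}\quad(x\to\infty),\qquad U(x)\sim-c_-\frac{|x|^{1+\beta}}{1+\beta}\quad(x\to-\infty).$$

No concavity or continuity is required. Up to an additive constant, the class contains every PSAHARA utility whose last and first pieces have risk aversion parameters $\alpha$ and $\beta$.

Put $p=1/\alpha$ and $q=1/\beta$. The reference member of the class is
$$\bar U(x;c_+,c_-)=\inf_{y>0}\Big\{\frac{c_+^p\,y^{1-p}}{p-1}+\frac{c_-^{-q}\,y^{1+q}}{1+q}+xy\Big\}.$$
Its inverse marginal utility is $(c_+/y)^p-(y/c_-)^q$. For $\alpha=\beta$ it is a SAHARA utility, so we call it *of SAHARA type*. For $k,l>0$,
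$$k\,\bar U(lx;c_+,c_-)=\bar U(x;kl^{1-\alpha}c_+,kl^{1+\beta}c_-).\tag{2}$$

Let $m_+=1-p$ and $m_-=1+q$. The Hamilton–Jacobi–Bellman equations of the two tails, taken separately, reduce to
$$\partial_t\chi_\pm=\mathcal L\chi_\pm+\tfrac12|\nabla\chi_\pm|^2-\tfrac{m_\pm}{2}\,|\theta+a_1^\top\nabla\chi_\pm|^2,\qquad\chi_\pm(0,\cdot)=0.\tag{3}$$

**Proposition 1.** *Equation (3) has a classical solution with bounded gradient. There are constants $\gamma_\pm$, smooth functions $\bar\chi_\pm$ and $\delta>0$ such that*
$$|\chi_\pm(t,z)-\gamma_\pm t-\bar\chi_\pm(z)|\le C(1+|z|)e^{-\delta t},\qquad|\nabla\chi_\pm(t,z)-\nabla\bar\chi_\pm(z)|\le Ce^{-\delta t}.\tag{4}$$
*The functions $\gamma_\pm t+\bar\chi_\pm$ solve the differential equation in (3), and $\gamma_+>\gamma_-$.*

Define the **critical rate** $\kappa$, the wealth scale $s_T$ and the utility scale $n_T$ by
$$\kappa=\frac{\gamma_+-\gamma_-}{\alpha+\beta}>0,\qquad s_T=\Big(\frac{c_+}{c_-}\Big)^{\frac1{\alpha+\beta}}e^{(\kappa-r)T},\qquad n_T=c_+s_0^{1-\alpha}e^{\gamma T},$$
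where $\gamma=\gamma_++(1-\alpha)\kappa$. If $|\theta|$ is constant, then $\kappa=|\theta|^2/(2\alpha\beta)$.

Put $\vartheta_\pm=\theta+a_1^\top\nabla\bar\chi_\pm$. The *long-run Merton funds* $M^\pm$ are the wealth processes with $M_0^\pm=1$ and portfolios
$$\pi^+=\tfrac1\alpha\,\vartheta_+(Z)M^+,\qquad\pi^-=-\tfrac1\beta\,\vartheta_-(Z)M^- .$$

To allow a strike that depends on the horizon, fix $U$ with two power tails and nondecreasing functions $U_T$ such that
$$U(x-K_T)\le U_T(x)\le U(x),\qquad0\le K_T=o(e^{\kappa T}).\tag{5}$$
The basic case is $U_T=U$. The manager's problem is
$$u_T(x,z)=\sup_{\pi\text{ admissible}}\mathbb E\big[U_T(e^{rT}X_T)\big].$$

**Definition 2.** Given initial capitals $x_T$, put $\xi_T=x_T/s_T$. Admissible portfolios $\pi^T$, with wealth $X^T$, are *asymptotically optimal* if
$$\mathbb E[U_T(e^{rT}X^T_T)]\ge u_T(x_T,z)-o\big(n_T(1+\xi_T^+)^{1-\alpha}(1+\xi_T^-)^{1+\beta}\big).$$

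Such families always exist, and any family of exact optimizers qualifies.

## 4 A Universal Long-Run Limit

### 4.1 Limit Utility and Limit Portfolio

Let $\bar w(x,z)=\bar U(x;e^{\bar\chi_+(z)},e^{\bar\chi_-(z)})$.

**Theorem 1.** *There is a continuous function $w(x,z)$, strictly increasing and strictly concave in $x$, that depends only on $(b,a_1,a_2,\theta,\alpha,\beta)$ and has the following properties.*

*(a) $u_T(s_Tx,z)/n_T\to w(x,z)$ locally uniformly.*

*(b) $\bar w(x,z)\le w(x,z)\le\bar w(x+Ce^{C|z|},z)$.*

*(c) Put $w_t(x,z)=e^{-\gamma t}w(e^{\kappa t}x,z)$. For every wealth process, $w_t(X_t,Z_t)$ is a local supermartingale. For each initial value $\xi$, it is a local martingale for exactly one wealth process $X^{*,\xi}$.*

Write $\pi^{*,\xi}$ for the portfolio of $X^{*,\xi}$.

**Theorem 2 (Turnpike on the real line).** *Let $\pi^T$ be asymptotically optimal with initial capitals $x_T$.*

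*(a) If $x_T/s_T\to\xi\in\mathbb R$, then $\pi^T/s_T\Rightarrow\pi^{*,\xi}$.*

*(b) If $x_T/s_T\to\pm\infty$, then $\pi^T/x_T\Rightarrow\pi^\pm$.*

Part (b) is the long-run form of the two Merton ratios of Liu and Shen (2024). Each now carries its own hedging demand. Part (a) describes the transition between them, which takes place at wealth of order $s_T$.

### 4.2 Technical Discussions

The difficulty is that one pricing kernel must serve both tails, although the tails prefer different kernels. We show that the cost of this conflict decays exponentially in calendar time.

From now on, wealth in the proofs is measured in units of $s_T$ and utility in units of $n_T$. By (2), the reference utility becomes $\bar U^T=\bar U(\cdot\,;e^{-\gamma_+T},e^{-\gamma_-T})$. Let $\bar u^T(x,z)$ be its value function.

As in Karatzas, Lehoczky, Shreve and Xu (1991), a *deflator* is a process
$$dY_t=Y_t\big(-\theta(Z_t)\cdot dW^1_t+\nu_t\cdot dW^2_t\big),\qquad Y_0=y>0.$$
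We require the control $\nu$ to be bounded on each bounded time interval. Deflators form a convex cone and have moments of all real orders. Hence $XY$ is a martingale for every admissible $X$.

For $t\le T<\infty$, set
$$A^T_t=e^{p[\chi_+(T-t,Z_t)-\gamma_+T]},\qquad B^T_t=e^{-q[\chi_-(T-t,Z_t)-\gamma_-T]},\qquad\nu^\pm_t=a_2^\top\nabla\chi_\pm(T-t,Z_t).$$
For $T=\infty$, use the limits given by (4). For a deflator $Y$, define
$$P_t=A^T_tY_t^{1-p},\qquad N_t=B^T_tY_t^{1+q},\qquad F^T_t(y)=\frac{A^T_t\,y^{1-p}}{p-1}+\frac{B^T_t\,y^{1+q}}{1+q},$$
$$\ell^+=\tfrac p2P\,|\nu-\nu^+|^2,\qquad\ell^-=\tfrac q2N\,|\nu-\nu^-|^2,\qquad\ell=\ell^++\ell^-.$$
We add a superscript $T$ when the horizon needs to be shown. Note that $F^T_T$ is the convex conjugate of $\bar U^T$.

**Lemma 1.** *The processes $P-(p-1)\int_0^\cdot\ell^+dt$ and $N-(1+q)\int_0^\cdot\ell^-dt$ are martingales. Hence so is $F^T_t(Y_t)-\int_0^t\ell\,du$.*

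*Proof.* Let $m=m_\pm$ and $\chi=\chi_\pm$. By Itô's formula and (3), the relative drift of $e^{(1-m)\chi(T-t,Z_t)}Y_t^m$ is $\frac{m(m-1)}2|\nu-a_2^\top\nabla\chi|^2$. Its relative volatility is locally bounded in time, so the local martingale part is a martingale. The same computation applies when $T=\infty$. ∎

Call $\mathbb E\int_0^T\ell\,dt$ the *cost* of $Y$, and put
$$J^T(Y)=F_0^T(y)+\mathbb E\int_0^T\ell\,dt,\qquad v^T(y,z)=\inf_{Y_0=y}J^T(Y).$$
For finite $T$ we have $J^T(Y)=\mathbb EF^T_T(Y_T)$, so $v^T$ is the dual value function. For bounded stopping times $\tau\le T$, Lemma 1 gives
$$\mathbb E[P_\tau+N_\tau]\le P_0+N_0+C\,\mathbb E\int_0^T\ell\,dt.\tag{6}$$

We also need two factor estimates. They remain valid when a bounded progressive drift is added to $b$, with constants depending on its bound:
$$\mathbb E\big[e^{\lambda|Z_{\tau+u}|}\,\big|\,\mathcal F_\tau\big]\le C_\lambda e^{\lambda|Z_\tau|},\qquad\mathbb P\Big(\sup_{u\le t}|Z_u|\ge R\Big)\le C(1+t)e^{-cR^2}.\tag{7}$$
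Here $\lambda,u\ge0$, and the second bound is locally uniform in $z$. To see this, write $\langle z\rangle=(1+|z|^2)^{1/2}$. By Assumption 1, the drift of $e^{\lambda\langle Z\rangle}$ is at most $C-e^{\lambda\langle Z\rangle}$, and that of $e^{c|Z|^2}$ is at most $C$ for small $c$.

The *balanced control* is the pointwise minimizer of $\ell$:
$$\nu=\frac{pP\nu^++qN\nu^-}{pP+qN}.$$
It is bounded uniformly in $T$. It defines a unique deflator, because the equation for $\log Y$ has bounded coefficients that are Lipschitz in $\log Y$.

**Lemma 2.** *If $Y$ uses the balanced control after a bounded stopping time $\tau\le T$, then*
$$\mathbb E\Big[\int_\tau^T\ell\,dt\,\Big|\,\mathcal F_\tau\Big]\le CY_\tau e^{C|Z_\tau|-\kappa\tau},$$
*with $C$ independent of $T\le\infty$. In particular,*
$$F_0^T(y)\le v^T(y,z)\le F^T_0(y)+Ce^{C|z|}y.\tag{8}$$

*Proof.* Under the balanced control,
$$\ell=\frac12\,\frac{pP\cdot qN}{pP+qN}\,|\nu^+-\nu^-|^2\le CP^{\frac q{p+q}}N^{\frac p{p+q}}=CY(A^T)^{\frac q{p+q}}(B^T)^{\frac p{p+q}}.\tag{9}$$
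By (4), the last expression is at most $CY_te^{C|Z_t|-\kappa t}$. The power of $Y$ is exactly one, so we may use $Y$ as a density. This change of measure adds a uniformly bounded drift to $Z$ after $\tau$. Now apply (7) and integrate in time. ∎

## 5 Analysis of the Limit Processes

### 5.1 The Three Regimes

**Theorem 3.** *Fix the initial capital $x$, and let $\pi^T$ be asymptotically optimal.*

*(a) If $r>\kappa$, then $\pi^T\Rightarrow x\pi^+$ for $x\ge0$, and $\pi^T\Rightarrow x\pi^-$ for $x\le0$.*

*(b) If $r=\kappa$, then $\pi^T\Rightarrow s_0\pi^{*,x/s_0}$.*

*(c) If $r<\kappa$, then $e^{-(\kappa-r)T}\pi^T\Rightarrow s_0\pi^{*,0}$, whatever the value of $x$. Moreover, $\inf_tX_t^{*,0}<0$ almost surely. Consequently, for every $\epsilon>0$ there are $t,c>0$ such that*
$$\liminf_{T\to\infty}\mathbb P\Big(\min_{u\le t}X^T_u\le-c\,e^{(\kappa-r)T}\Big)\ge1-\epsilon .$$

Thus the classical condition $r>0$ is replaced by $r>\kappa$. Below the critical rate, no fixed initial capital keeps a sufficiently long-horizon fund solvent.

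### 5.2 When the Limit Is of SAHARA Type

**Theorem 4.** *We have $w=\bar w$ if and only if $a_2^\top\nabla\bar\chi_+=a_2^\top\nabla\bar\chi_-$ everywhere. In that case*
$$X^{*,\xi}=A_0^\infty y^{-p}M^+-B_0^\infty y^qM^-,\qquad\text{where }A_0^\infty y^{-p}-B_0^\infty y^q=\xi.\tag{10}$$
*If $a_2a_2^\top$ is invertible, the condition holds if and only if $|\theta|$ is constant.*

The condition always holds when $a_2=0$. If $|\theta|$ is constant and $\alpha=\beta$, then (10) gives
$$\pi^{*,\xi}_t=\frac{\theta(Z_t)}\alpha\sqrt{(X_t^{*,\xi})^2+4e^{-2\kappa t}} .$$
In these markets, SAHARA-type utilities play the role on the real line that power utilities play on the half-line. If the Sharpe ratio varies and no combination of factors can be hedged, the limit is a different utility.

## 6 Application: The Motivating Example Revisited

**Theorem 5.** *Let $\hat U$ have two power tails with constants $\hat c_\pm$, and let $K_T=o(e^{\kappa T})$. Let $\pi^T$ be asymptotically optimal for $\hat U\circ\Theta_T$, with fixed initial capital. If $r>\kappa$, the limit of $\pi^T$ does not depend on the contract. If $r<\kappa$, then*
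$$e^{-(\kappa-r)T}\pi^T\Rightarrow\frac1{f_0}\Big(\frac{\hat c_+}{\hat c_-}\Big)^{\frac1{\alpha+\beta}}\Big(1+\frac{f_1}{f_0}\Big)^{\frac{1-\alpha}{\alpha+\beta}}\pi^{*,0}.$$

*Proof.* Let $U(x)=\hat U(f_0x+f_1x^+)$. Its tail constants are $c_+=\hat c_+(f_0+f_1)^{1-\alpha}$ and $c_-=\hat c_-f_0^{1+\beta}$. The function $U_T=\hat U\circ\Theta_T$ satisfies (5). Apply Theorem 3. ∎

For $r<\kappa$, the option multiplies the whole limit portfolio by $(1+f_1/f_0)^{(1-\alpha)/(\alpha+\beta)}$. This factor depends on neither the market nor the strike. The option raises exposure if $\alpha<1$ and lowers it if $\alpha>1$. The benchmark $K_T=xe^{rT}$ of Liu and Shen (2024) is covered in this regime.

Their numerical market has $\theta=0.56$ and $r=0.03$, and their manager has both tail exponents equal to $2$. Combining these gives $\kappa=0.0392>r$. The 2–20 contract then multiplies long-run exposure by $11^{-1/4}\approx0.55$, relative to the management fee alone. This is compatible with the increase in risk that they find close to maturity.

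**Remark 1.** We do not treat a logarithmic upper tail, a stochastic interest rate, or an unbounded price of risk.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

We use the doubling method of Ishii and Lions (1990). See Conforti (2023) for related long-time estimates obtained by reflection coupling.

**Lemma 3.** *Let $\varphi$ be a bounded classical solution on $[0,T]\times\mathbb R^d$ of*
$$\partial_t\varphi=\mathcal L\varphi+g(t,z)\cdot\nabla\varphi+H(\nabla\varphi)+h(z).$$
*Suppose $|g|\le K$, $H$ is Lipschitz, $h$ is bounded, and $\varphi(0,\cdot)$ is $L$-Lipschitz with $L>0$. Then*
$$|\nabla\varphi(t,\cdot)|\le C(\operatorname{osc}h+Le^{-\delta t}),$$
*where $C$ and $\delta>0$ depend only on $M_0,k_0,K$.*

*Proof.* Put $M=M_0+2K$. Define $\psi$ by $\psi(0)=0$ and
$$\psi'(\rho)=\frac12\int_\rho^\infty(1+u)\exp\Big(\frac12\int_\rho^u(M-k_0s)\,ds\Big)du .$$
Then $2\psi''+(M-k_0\rho)\psi'=-(1+\rho)$. Since $\psi'(\infty)=1/k_0$, we have $0<c_1\le\psi'\le c_2$. Let $\delta=1/c_2$ and $\Lambda(t)=\operatorname{osc}h+(L/c_1)e^{-\delta t}$. Suppose that
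$$\varphi(t,z)-\varphi(t,z')-\Lambda(t)\psi(|z-z'|)-\epsilon\langle z\rangle-\epsilon\langle z'\rangle$$
has a positive maximum. There $t>0$ and $\rho=|z-z'|>0$.

Let $e=(z-z')/\rho$. Test the Hessian in the direction $(e,-e)$, and in the directions $(e',e')$ with $e'\perp e$. This gives $\frac12(\Delta\varphi(t,z)-\Delta\varphi(t,z'))\le2\Lambda\psi''+C\epsilon$. The two gradients differ from $\Lambda\psi'e$ by $\epsilon\nabla\langle z\rangle$ and $-\epsilon\nabla\langle z'\rangle$, and $b\cdot\nabla\langle\cdot\rangle$ is bounded above. Subtracting the equations therefore yields
$$-\Lambda\rho\le\Lambda'\psi\le-\Lambda(1+\rho)+\operatorname{osc}h+C'\epsilon .$$
This is impossible for small $\epsilon$, since $\Lambda(T)>\operatorname{osc}h$. Let $\epsilon\to0$. ∎

*Existence.* Drop the subscript $\pm$. Equation (3) has the form in Lemma 3, with $g=-ma_1\theta$, $h=-\frac m2|\theta|^2$ and a quadratic $H$. Cut $H$ off smoothly outside a large ball. The truncated equation has smooth coefficients with bounded derivatives, so it has a classical solution (Pardoux and Peng, 1992), bounded on bounded time intervals. Lemma 3 bounds its gradient independently of time and of the cutoff. For a large enough ball, it solves (3).

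*Convergence.* The difference $D_u(t,z)=\chi(t+u,z)-\chi(t,z)$ solves $\partial_tD_u=\mathcal LD_u+g\cdot\nabla D_u$, with $g$ bounded uniformly in $u$. Lemma 3 gives $|\nabla D_u(t,\cdot)|\le Ce^{-\delta t}$.

For $t'>t$, we have $D_u(t',0)=\mathbb ED_u(t,\tilde Z_{t'-t})$, where $\tilde Z$ starts at $0$ and has drift $b$ plus a bounded term. By (7),
$$|D_u(t',0)-D_u(t,0)|\le Ce^{-\delta t}.$$
Thus $D_u(t,0)$ converges, uniformly in $u$. The limit is continuous and additive in $u$, so it equals $\gamma_\pm u$. It follows that $\chi_\pm(t,0)-\gamma_\pm t$ is Cauchy at rate $e^{-\delta t}$. Together with the gradient bound, this proves (4). Passing to the limit in distributions and using elliptic regularity gives
$$\gamma_\pm=\mathcal L\bar\chi_\pm+\tfrac12|\nabla\bar\chi_\pm|^2-\tfrac{m_\pm}2|\vartheta_\pm|^2.\tag{11}$$

*Strict inequality.* Let $D=\bar\chi_+-\bar\chi_-$. Subtracting the two equations (11) gives
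$$\gamma_+-\gamma_-=\mathcal LD+g\cdot\nabla D+\tfrac{p+q}2|\vartheta_+|^2\tag{12}$$
for a smooth bounded $g$. By ellipticity and (7), the diffusion with generator $\mathcal L+g\cdot\nabla$ is ergodic. Its invariant law $\mu$ has full support and all exponential moments. Integrating (12) gives $\gamma_+-\gamma_-=\frac{p+q}2\int|\vartheta_+|^2d\mu$.

Next we record that
$$|\vartheta_+|\text{ constant}\ \Longrightarrow\ \bar\chi_+\text{ constant and }\vartheta_+=\theta.\tag{13}$$
Indeed, (11) then reads $\mathcal Le^{\bar\chi_+}=\lambda e^{\bar\chi_+}$ for a constant $\lambda$. Integration against the invariant law of $Z$ gives $\lambda=0$, and ergodicity makes $e^{\bar\chi_+}$ constant. Since $\theta\not\equiv0$, (13) excludes $\vartheta_+\equiv0$. Hence $\gamma_+>\gamma_-$. ∎

### A.2 Duality and Change of Horizon

**Lemma 4.** *For $T<\infty$, $\bar u^T(x,z)=\inf_{y>0}\{v^T(y,z)+xy\}$. Bounded portfolios give the same supremum, and $\bar u^T$ is continuous.*

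*Proof.* The inequality $\le$ holds because $XY$ is a martingale.

For the converse, the functional $X\mapsto\mathbb E\bar U^T(X)$ is finite, concave and continuous on $L^{1+\beta}$, whose dual is $L^{1+q}$. By Fenchel duality, its supremum over bounded portfolios equals $\mathbb E[F_T^T(Y_T)+xY_T]$ for some nonnegative $Y_T\in L^{1+q}$ that is orthogonal to all their gains. Put $Y_t=\mathbb E[Y_T|\mathcal F_t]$. By orthogonality, the $W^1$-integrand of $Y$ is $-Y\theta$.

It remains to approximate $Y$ by deflators. Let $Y^0$ be the deflator with $\nu=0$ and $Y_0^0=1$. Adding $\epsilon Y^0$ raises the dual objective by at most $o(1)$ as $\epsilon\to0$. So we may assume $Y=Y^0D$, where $D=Y_0\,\mathcal E(\int\nu\cdot dW^2)\ge\epsilon$.

Stop $D$ at the time $\rho_j\le T$ when $\int|\nu|^2dt$ reaches $j$. Then $\mathbb P(\rho_j<T)\to0$. Since $\theta$ is bounded, Doob's inequality gives
$$\mathbb E\big[(Y^0_TD_{\rho_j})^{1+q};\rho_j<T\big]\le C\,\mathbb E\big[Y_{\rho_j}^{1+q};\rho_j<T\big]\to0 .$$
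Thus $Y^0_TD_{\rho_j}\to Y_T$ in $L^{1+q}$, with the lower bound $\epsilon Y_T^0$, and the objectives converge. Finally, for fixed $j$, truncate $\nu$. All positive and negative moments stay bounded, so the objectives converge again.

The function $\bar u^T$ is now both a supremum and an infimum of continuous functions of $(x,z)$. Hence it is continuous. ∎

Let $\tau_t=t\wedge\inf\{u:|Z_u|\ge t^{2/3}\}$, with $t$ so large that $t^{2/3}>|z|$. These stopping times increase to infinity.

**Lemma 5.** *Let $T,T'\in[2t,\infty]$, and let $Y$ have cost at most $K$ for the horizon $T$. Let $Y'$ equal $Y$ up to $\tau=\tau_t$ and use the balanced control for $T'$ afterwards. Then*
$$\mathbb E\int_\tau^{T'}\ell^{T'}(Y')\,du+\mathbb E|P^{T'}_\tau-P^T_\tau|+\mathbb E|N^{T'}_\tau-N^T_\tau|\le\epsilon_t,\qquad J^{T'}(Y')\le J^T(Y)+C\epsilon_t .$$
*Here $\epsilon_t\to0$, uniformly in $T,T',Y$ and locally uniformly in $(y,z)$.*

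*Proof.* By (4), the ratios $A^{T'}_\tau/A^T_\tau$ and $B^{T'}_\tau/B^T_\tau$ are $1+O(te^{-\delta t})$. Together with (6), this controls the last two expectations.

Since $B_\tau^T\ge e^{-Ct}$, (6) also gives $\mathbb EY_\tau^{1+q}\le e^{Ct}$. By Hölder's inequality and (7),
$$\mathbb E[Y_\tau;\tau<t]\le e^{Ct-ct^{4/3}} .$$
Lemma 2 now bounds the first expectation by $Ce^{Ct^{2/3}}\big(ye^{-\kappa t}+e^{Ct-ct^{4/3}}\big)$, which tends to zero.

Finally, Lemma 1 gives $J^{T'}(Y')=\mathbb EF_\tau^{T'}(Y_\tau)+\mathbb E\int_\tau^{T'}\ell^{T'}du$ and $\mathbb EF^T_\tau(Y_\tau)\le J^T(Y)$. ∎

### A.3 Proof of Theorem 1(a) and (b)

By (8), nearly optimal deflators have locally bounded cost. Applying Lemma 5 in both directions shows that $v^T\to v^\infty$ locally uniformly. Define
$$w(x,z)=\inf_{y>0}\{v^\infty(y,z)+xy\}.$$
Then (8) gives (b). It also confines the minimizers of $v^T(y,z)+xy$ to a compact subset of $(0,\infty)$, uniformly in $T$ and locally uniformly in $(x,z)$. By Lemma 4, $\bar u^T\to w$ locally uniformly. In particular, $w$ is continuous and strictly increasing.

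For finite $T$, $v^T$ is convex, because deflators form a convex cone. Scaling a nearly optimal deflator by $1\pm h$ and using (6) gives
$$v^T((1+h)y,z)+v^T((1-h)y,z)-2v^T(y,z)\le Ch^2 .$$
Both properties pass to $v^\infty$. So $v^\infty$ is differentiable in $y$, and $w$ is strictly concave in $x$.

Now consider a general $U$. For small $\epsilon>0$, let $\bar U_{\pm}$ be the utilities whose conjugates are that of $\bar U(\cdot\,;c_+,c_-)$ plus $\pm\epsilon(c_+^py^{1-p}+c_-^{-q}y^{1+q})$. By (2), $\bar U_\pm(x)=k_\pm\bar U(l_\pm x;c_+,c_-)$, where $k_\pm,l_\pm\to1$ as $\epsilon\to0$.

Comparing tails gives $\bar U_-\le U\le\bar U_+$ outside some interval $(-R,R)$. By monotonicity, $\bar U_-(x-2R)\le U(x)\le\bar U_+(x+2R)$ everywhere. Hence $\tilde U^T(x)=U_T(e^{rT}s_Tx)/n_T$ satisfies
$$k_-\bar U^T\big(l_-(x-d_T)\big)\le\tilde U^T(x)\le k_+\bar U^T\big(l_+(x+d_T)\big),\qquad d_T=\frac{2R+K_T}{s_0e^{\kappa T}}\to0.\tag{14}$$
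The same inequalities hold for the value functions. Letting $T\to\infty$ and then $\epsilon\to0$ proves (a). ∎

### A.4 Proof of Theorem 2 and Theorem 1(c)

The first lemma converts a small duality gap into closeness of payoffs.

**Lemma 6.** *Let $X$ be admissible, let $Y$ be a deflator, and put $\Delta=J^T(Y)+X_0y-\mathbb E\tilde U^T(X_T)$. For $0<h<\frac12$, with $\epsilon$ and $d_T$ as in (14),*
$$h\,\mathbb E|Y_TX_T-P_T+N_T|\le\Delta+C(h^2+\epsilon)\,\mathbb E[P_T+N_T]+2d_Ty .$$

*Proof.* By (14), for every $y'>0$,
$$\tilde U^T(x)\le F^T_T(y')+\epsilon\big(A_T^Ty'^{\,1-p}+B^T_Ty'^{\,1+q}\big)+(x+d_T)y' .$$
Take $x=X_T$ and $y'=Y_T\big(1-h\operatorname{sgn}(Y_TX_T-P_T+N_T)\big)$. Expand the two powers to second order in $h$ and take expectations. ∎

The second lemma lets us return to the physical probability.

**Lemma 7.** *Fix $y$, $z$ and $\sigma=\tau_t$. If $Y^\eta_0=y$ and $J^\infty(Y^\eta)\le v^\infty(y,z)+\eta$, then*
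$$\lim_{\epsilon\to0}\limsup_{\eta\to0}\mathbb P(Y^\eta_\sigma\le\epsilon)=0 .$$

*Proof.* The variables $A^\infty_\sigma$ and $B^\infty_\sigma$ are bounded above and away from zero. If $p>1$, (6) bounds $\mathbb E(Y_\sigma^\eta)^{1-p}$, which suffices.

Let $p<1$, and write $m=1-p$, $Y=Y^\eta$ and $E=\{Y_\sigma\le\epsilon\}$. Put
$$G(Y)=F^\infty_\sigma(Y_\sigma)+\mathbb E\Big[\int_\sigma^\infty\ell\,du\,\Big|\,\mathcal F_\sigma\Big]=\lim_{u\to\infty}\mathbb E[F_u^\infty(Y_u)|\mathcal F_\sigma].$$
This map is convex, and $\mathbb EG=J^\infty$. Let $\hat Y$ be the balanced deflator starting at $y$. By (6) and (8), $\mathbb E|G(Y)|+\mathbb E|G(\hat Y)|\le C$.

For $h\in(0,1)$, let $Y'=(1-h)Y+h\hat Y$, except that on $E$ it switches to the balanced control at $\sigma$. Convexity gives $\mathbb E[G(Y')-G(Y);E^c]\le Ch$. On $E$ we have $G(Y)\ge-C\epsilon^m$ and $h\hat Y_\sigma\le Y'_\sigma\le\epsilon+h\hat Y_\sigma$. Lemma 2 therefore gives
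$$\mathbb E[G(Y');E]\le-ch^m\,\mathbb E[\hat Y_\sigma^m;E]+C(\epsilon+h).$$
Since $J^\infty(Y')\ge J^\infty(Y)-\eta$, we obtain
$$\mathbb E[\hat Y_\sigma^m;E]\le Ch^{-m}(\eta+\epsilon^m+h).$$
Let $\eta$, $\epsilon$ and $h$ tend to zero in this order. The claim follows because $\hat Y_\sigma$ is a fixed positive random variable. ∎

**Step 1: convergence for finite $\xi$.** Let $X^T$ and $\pi^T$ be the wealth and portfolio in units of $s_T$, so that $X_0^T\to\xi$. Let $y$ minimize $v^\infty(y,z)+\xi y$, and fix $Y=Y^\eta$ as in Lemma 7.

Let $Y^T$ follow $Y$ up to $\tau_{T/2}$ and use the balanced control for $T$ afterwards. By Lemma 5 and Theorem 1(a), the gap of the pair $(X^T,Y^T)$ is at most $\eta+o(1)$. Apply Lemma 6 with $h=\sqrt\eta$, and let $\epsilon\to0$ after $T\to\infty$:
$$\limsup_{T\to\infty}\mathbb E|Y^T_TX^T_T-P^T_T+N^T_T|\le C\sqrt\eta .$$

Fix $\sigma=\tau_t$. By Lemmas 1 and 5, $\mathbb E[P^T_T-N^T_T|\mathcal F_\sigma]$ converges in $L^1$ to
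$$\Xi=P_\sigma-N_\sigma+\mathbb E\Big[\int_\sigma^\infty\big((p-1)\ell^+-(1+q)\ell^-\big)du\,\Big|\,\mathcal F_\sigma\Big],$$
computed from $Y$ with infinite horizon. Since $X^TY^T$ is a martingale, conditioning gives
$$\limsup_{T\to\infty}\mathbb E|Y_\sigma X^T_\sigma-\Xi|\le C\sqrt\eta.\tag{15}$$

Define $\mathbb Q$ by $d\mathbb Q/d\mathbb P=Y_\sigma/y$. Up to $\sigma$, the process $X^T-X^{T'}$ is a continuous $\mathbb Q$-martingale. For such a martingale $D$, the weak-type inequality of Burkholder (1966) states that
$$\lambda\,\mathbb Q(\langle D\rangle_\sigma>\lambda^2)\le C\,\mathbb E^{\mathbb Q}|D_\sigma-D_0|.$$
Also, $\mathbb P(E)\le\mathbb P(Y_\sigma\le\epsilon)+(y/\epsilon)\mathbb Q(E)$ for $E\in\mathcal F_\sigma$. Therefore (15) yields
$$\limsup_{T,T'\to\infty}\mathbb P\Big(\int_0^\sigma|\pi^T-\pi^{T'}|^2du>\lambda^2\Big)\le\mathbb P(Y^\eta_\sigma\le\epsilon)+\frac{C\sqrt\eta}{\epsilon\lambda}.$$
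Let $\eta\to0$ and then $\epsilon\to0$, using Lemma 7. The portfolios are Cauchy, so $\pi^T\Rightarrow\pi^*$ for some portfolio $\pi^*$.

Neither $Y$ nor $\Xi$ depends on $U$ or on the chosen family. Applying the same estimate to two families shows that $\pi^*$ does not either. Let $X^*$ be its wealth process starting at $\xi$.

**Step 2: identification of the limit.** By (2), the value function for $\bar U^T$ at time $t$ is
$$\bar u^T_t(x,z)=e^{-\gamma t}\,\bar u^{T-t}(e^{\kappa t}x,z).$$
It is continuous and converges locally uniformly to $w_t$.

We use the dynamic programming principle for this finite-horizon concave problem (see Bouchard and Touzi, 2011). If $X$ is admissible and $(X,Z)$ is bounded up to a stopping time $\rho\le T$, then $\bar u_t^T(X_t,Z_t)$ is a supermartingale up to $\rho$, and
$$\mathbb E\bar U^T(X_T)\le\mathbb E\,\bar u^T_\rho(X_\rho,Z_\rho).\tag{16}$$
Localizing and letting $T\to\infty$ shows that $w_t(X_t,Z_t)$ is a local supermartingale for every wealth process.

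Take $X^T$ asymptotically optimal for $\bar U^T$, starting at $\xi$. For large $j$, let $\rho$ be the first time at which $t+|X_t^*|+|Z_t|+\int_0^t|\pi^*|^2du$ reaches $j$. Let $\rho_T$ be the minimum of $\rho$ and the first time at which $|X^T|=j+1$. By Step 1, $\mathbb P(\rho_T=\rho)\to1$. Applying (16) at $\rho_T$ and using bounded convergence gives $w(\xi,z)\le\mathbb Ew_\rho(X^*_\rho,Z_\rho)$. Hence $w_t(X_t^*,Z_t)$ is a local martingale.

Suppose $X$ is another wealth process with this property and the same initial value. Then
$$w_t\big(\tfrac12(X_t+X_t^*),Z_t\big)-\tfrac12w_t(X_t,Z_t)-\tfrac12w_t(X^*_t,Z_t)$$
is a nonnegative local supermartingale starting at zero, so it vanishes. Strict concavity gives $X=X^*$. This proves Theorems 1(c) and 2(a).

**Step 3: infinite $\xi$.** Let $Y^\pm$ be the deflators starting at $1$ with controls $a_2^\top\nabla\bar\chi_\pm(Z)$. Itô's formula and Lemma 1 give
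$$M^+=(A^\infty/A^\infty_0)(Y^+)^{-p},\qquad M^-=(B^\infty/B_0^\infty)(Y^-)^q.\tag{17}$$

Suppose $\xi_T\to+\infty$. Choose $y=y_T$ with $A_0^Ty^{-p}-B_0^Ty^q=\xi_T$, and put $\Sigma=|\xi_T|y$. Then
$$y\to0,\qquad P_0\sim\Sigma,\qquad N_0+y=o(\Sigma),\qquad\Sigma\asymp\xi_T^{1-\alpha}.$$
Let $Y$ be the balanced deflator starting at $y$. By Lemma 2, its cost is $O(y)=o(\Sigma)$.

Put $\bar w^T(x)=\inf_{y'}\{F^T_0(y')+xy'\}$. Then $J^T(Y)+\xi_Ty=\bar w^T(\xi_T)+o(\Sigma)$. By (8) and (14), the value for $\tilde U^T$ is at least $k_-\bar w^T(l_-(\xi_T-d_T))$. The tail constants of $\bar w^T$ converge, so this lower bound equals $\bar w^T(\xi_T)+(O(\epsilon)+o(1))\Sigma$. Hence the gap of $(X^T,Y)$ is $o(\Sigma)$.

Lemma 6 gives $\mathbb E|Y_TX^T_T-P_T+N_T|=o(\Sigma)$. Condition on $\mathcal F_t$ and use Lemma 1, which also gives $\mathbb EN_t=o(\Sigma)$. With $d\mathbb Q/d\mathbb P=Y_t/y$, we obtain
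$$\mathbb E^{\mathbb Q}\big|X^T_t/\xi_T-A_t^TY_t^{-p}/\xi_T\big|\to0 .$$

The balanced controls are uniformly bounded. So $\sup_{u\le t}|\log(Y_u/y)|$ has exponential moments of all orders, bounded in $T$. Since $y\to0$, it follows that $N/P\to0$ and $\nu\to a_2^\top\nabla\bar\chi_+(Z)$ in probability, uniformly on $[0,t]$. By (17), $A_t^TY_t^{-p}/\xi_T\to M_t^+$ in every $L^j(\mathbb P)$. Thus $\mathbb E^{\mathbb Q}|X^T_t/\xi_T-M_t^+|\to0$. Burkholder's inequality and the moment bounds on $y/Y_t$ give $\pi^T/\xi_T\Rightarrow\pi^+$.

If $\xi_T\to-\infty$, then $y\to\infty$, $N_0\sim\Sigma\asymp|\xi_T|^{1+\beta}$ and $P_0+y=o(\Sigma)$. The same argument applies with the roles of $P$ and $N$ exchanged, and $B^T_tY_t^q/|\xi_T|\to M_t^-$. ∎

### A.5 Proof of Theorem 3

The three limits follow from Theorem 2 and the formula for $s_T$. It remains to show that $X^{*,0}$ becomes negative almost surely.

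Let $\rho=\inf\{t:\int_0^t|\pi^{*,0}|^2du>0\}$. Under a locally equivalent measure, $X^{*,0}$ is a continuous local martingale starting at zero. By time change, it takes negative values immediately after $\rho$ on $\{\rho<\infty\}$. So it suffices to prove that $\rho<\infty$ almost surely.

Let $h_+(z)\le h_-(z)$ be the right and left derivatives of $w(\cdot,z)$ at $0$. By concavity and Theorem 1(b), $h_+\ge c>0$ on the unit ball and $h_-(z)\le Ce^{C|z|}$. Put $\lambda=\kappa-\gamma$.

Up to $\rho$, the process $w_t(0,Z_t)$ is a local martingale. Hence, for every wealth process $G$,
$$\epsilon^{-1}\big[w_t(\epsilon G_t,Z_t)-w_t(0,Z_t)\big]$$
is a local supermartingale up to $\rho$. Let $\epsilon\downarrow0$, using monotone convergence for $G>0$ and dominated convergence for $G\equiv-1$. After stopping at $\rho$:

- $e^{\lambda t}h_+(Z_t)G_t$ is a nonnegative supermartingale for every positive wealth process $G$;
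- $e^{\lambda t}h_-(Z_t)$ is a submartingale.

By ergodicity, almost surely $|Z_j|\le1$ for infinitely many integers $j$, and $\int_0^\infty|\theta(Z_t)|^2dt=\infty$.

If $\lambda\ge0$, take the growth-optimal wealth $G=1/Y^0$, which tends to infinity. On $\{\rho=\infty\}$, the nonnegative supermartingale is then unbounded along the integers. So this event is null.

If $\lambda<0$, use the submartingale between times $j$ and $j+L$. On $\{\rho>j,\ |Z_j|\le1\}$, (7) and the Cauchy–Schwarz inequality give
$$c\le Ce^{\lambda L}+C_L\,\mathbb P(\rho<\infty|\mathcal F_j)^{1/2}.$$
Fix $L$ large. On $\{\rho=\infty\}$, the conditional probability then exceeds a positive constant infinitely often. By Lévy's zero–one law, this event is null. ∎

### A.6 Proof of Theorem 4

Suppose $a_2^\top\nabla\bar\chi_+=a_2^\top\nabla\bar\chi_-$. Their common control has zero cost for $T=\infty$, so $v^\infty=F_0^\infty$ and $w=\bar w$. By (17), the wealth process $X$ in (10) equals $(P-N)/Y$. Therefore
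$$w_t(X_t,Z_t)=\frac{P_t}{1-\alpha}-\frac{N_t}{1+\beta},$$
which is a martingale. By Theorem 1(c), $X=X^{*,\xi}$.

Conversely, suppose $w=\bar w$. By conjugacy, $v^\infty=F_0^\infty$, so there are deflators $Y^\eta$ with cost at most $\eta$. Fix $\sigma=\tau_t$. For small $\epsilon$, optional stopping gives
$$\mathbb P\big(\inf_{u\le\sigma}Y_u^\eta\le\epsilon^2\big)\le\mathbb P(Y^\eta_\sigma\le\epsilon)+\epsilon .$$
By Lemma 7 and Doob's inequality, $\sup_{u\le\sigma}|\log Y^\eta_u|$ is tight as $\eta\to0$. The minimum value computed in (9) shows that $\ell\ge c\min(P,N)|\nu^+-\nu^-|^2$ for every control. Letting $\eta\to0$ gives $\int_0^\sigma|\nu^+-\nu^-|^2du=0$ almost surely. By continuity, $a_2^\top\nabla\bar\chi_+(z)=a_2^\top\nabla\bar\chi_-(z)$, and $z$ was arbitrary.

Finally, let $a_2a_2^\top$ be invertible. The condition then says that $\bar\chi_+-\bar\chi_-$ is constant. By (12), $|\vartheta_+|$ is constant, and by (13), so is $|\theta|$. Conversely, if $|\theta|$ is constant, then $\chi_\pm=-m_\pm|\theta|^2t/2$, and both gradients vanish. ∎
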